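\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{The number of rearrangement steps for Dirichlet energy partitions of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osting, White, and Oudet proposed a rearrangement algorithm for a relaxed Dirichlet partitioning problem on graphs and proved that it terminates. We determine its worst-case number of iterations, up to a constant factor in the exponent. Let $\kappa$ be the ratio of the relaxation parameter to the spectral gap. On every connected unweighted graph with $n$ vertices, the algorithm, with a simple rule for ties, reaches a strict local minimum in $n^{O(1+\sqrt\kappa)}$ iterations. An explicit bound holds for all weighted graphs. Conversely, for large $\kappa$ there are regular unweighted graphs on which it needs $n^{\Omega(\sqrt\kappa)}$ iterations. For $k$ clusters and the recommended parameter, the worst case is thus $n^{\Theta(\sqrt k)}$. If the parameter is unrestricted, the worst case is exponential, even for two clusters and bounded degree.
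\end{abstract}

\section{Introduction}\label{sec:intro}
Given a weighted graph $G=(V,E)$ on $n$ vertices, one way to find $k$ clusters is to split $V$ into $k$ sets whose first Dirichlet eigenvalues have the smallest possible sum. Osting, White, and Oudet \cite{OWO} relaxed this problem by replacing the Dirichlet condition with a potential of height $\alpha$. Their \emph{rearrangement algorithm} computes a ground state for each cluster, gives each vertex to the cluster whose ground state is largest there, and repeats. Their main theorem \cite[Thm.~3.5]{OWO} states that this process stops at a local minimum after finitely many steps. The proof shows that no partition is visited twice, which bounds the number of steps by $k^n$. We know of no subexponential upper bound in the literature, and of no lower bound.

In this paper, we show that the number of steps is governed by the square root of
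\[
\kappa:=\alpha/\lambda_2,
\]
where $\lambda_2$ is the spectral gap of the graph Laplacian. Theorem~\ref{thm:upper} gives an explicit bound for every connected weighted graph. For unweighted graphs it is $n^{O(1+\sqrt\kappa)}$, and so it is polynomial whenever $\kappa$ is bounded. No randomness or cluster structure is assumed, and the conclusion is exact termination at a strict local minimum. Theorem~\ref{thm:lower} shows that the exponent has the right order. For the choice $\alpha=k\lambda_2$ recommended in \cite[\S3.1]{OWO}, the two theorems show that the largest number of steps on unweighted graphs with at most $n$ vertices is
\[
n^{\Theta(\sqrt k)},
\]
for all sufficiently large $k$ and all $n\ge k^{12}$.

The upper bound rests on two estimates. Relabeling a vertex lowers the energy by an amount controlled by the size of the ground states, however narrowly the new label wins. A Harnack inequality then bounds the ground states from below in terms of $\kappa$. For the lower bound, we embed a counter in the region where the ground states are nearly as small as this inequality allows.

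\paragraph{Outline.}
In \S\ref{sec:model}, we recall the model and discuss related work. In \S\ref{sec:upper}, we prove the upper bound. In \S\ref{sec:lower}, we construct the slow examples. Some open questions are collected in \S\ref{sec:disc}.

\section{The relaxed partitioning model}\label{sec:model}
Let $G$ be connected, with $n\ge2$ vertices, weight matrix $W$, degrees $d_v$, and degree matrix $D$. Fix $r\in[0,1]$ and put
\[
\Delta:=D^{-r}(D-W),\qquad \pi_v:=\frac{d_v^r}{\sum_u d_u^r},\qquad
N:=\frac1{\min_v\pi_v},\qquad \delta:=\max_v d_v^{1-r}.
\]
Thus $N=n$ if $r=0$, and $\delta=1$ if $r=1$. Write $\pi(f)=\sum_v\pi_vf(v)$ and $\langle f,g\rangle=\pi(fg)$. The operator $\Delta$ is self-adjoint for this inner product, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2\delta$.

For $\alpha>0$ and $\phi\colon V\to[0,1]$, let $\lambda^\alpha(\phi)\in[0,\alpha]$ be the smallest eigenvalue of $\Delta+\alpha(1-\phi)$. By the Perron--Frobenius theorem it is simple. Its positive unit eigenvector is the \emph{ground state} of $\phi$. Our normalization differs from that of \cite{OWO} by a factor common to all ground states, which does not affect the algorithm. For $k\ge2$, the relaxed problem is to minimize
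\[
\Lambda(\phi):=\sum_{i=1}^k\lambda^\alpha(\phi_i)
\quad\text{over}\quad
\mathcal A_k:=\Big\{\phi=(\phi_1,\dots,\phi_k)\colon\ \phi_i\ge0,\ \sum_i\phi_i=1\Big\}.
\]
We identify a partition, whose parts may be empty, with its indicator functions.

\begin{algorithm}[ht]
\caption{The rearrangement algorithm of \cite{OWO}, with a rule for ties.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\phi\in\mathcal A_k$.
\REPEAT
\STATE Find the ground states $\psi_1,\dots,\psi_k$ of $\phi_1,\dots,\phi_k$.
\STATE Give each vertex $v$ a label $i$ maximizing $\psi_i(v)$. If there are several, take one with $\phi_i(v)\ne1$.
\STATE Replace $\phi$ by the resulting partition.
\UNTIL{$\phi$ is unchanged.}
\end{algorithmic}
\end{algorithm}

We write $T$ for the number of iterations of Algorithm~\ref{alg} that change $\phi$. We assume that the input is \emph{nonconstant}, meaning that some $\phi_i$ is not a constant function. Nothing is lost: for a constant input all ground states equal $1$, so every label is a maximizer at every vertex.

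The questions studied here have several relatives.

\paragraph{Dirichlet partitions and rearrangement methods.}
The relaxation comes from the continuum method of Bourdin, Bucur, and Oudet \cite{BBO}. Later work treats consistency on geometric graphs \cite{OR}, diffusion generated algorithms \cite{WO}, and existence of minimal partitions on infinite graphs \cite{HKMP}. Convergence of rearrangement schemes for continuum problems with one unknown set is studied in \cite{KMO,CMP}. Closest to our setting, Boyd et al.\ \cite{BFMMO} prove finite termination for a graph rearrangement algorithm based on escape times, and name quantitative iteration bounds as an important question.

\paragraph{Harnack inequalities.}
Our estimate for ground states follows Moser's idea \cite{Moser} of testing the equation against powers of the solution. The pointwise inequality that we use for this is of Stroock--Varopoulos type. We pass from positive to negative powers by repeatedly halving the exponent in the Poincar\'e inequality, as in proofs of exponential integrability \cite{AS}. Other bounds for the amplitude of discrete ground states appear in \cite{DM}.

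\paragraph{Threshold networks.}
Iterations $x\mapsto\operatorname{sign}(Ax-b)$ with $A$ symmetric can have exponentially long transients; see Haken and Luby \cite{HL} for sequential updates, and Goles and Mart\'inez \cite{GM} for synchronous ones. We borrow from this literature the idea of a chain of blocks with geometrically decreasing weights. Our matrix has to play the role of a Green's function, so its \emph{inverse} must be sparse and diagonally dominant. We therefore construct a network with this property.

\section{An iteration bound for the rearrangement algorithm}\label{sec:upper}
In this section, we make \cite[Thm.~3.5]{OWO} quantitative. Define
\[
\omega:=\sqrt{1+2\kappa},\qquad N_\alpha:=\max_{u,v}\frac{(e^{-\Delta/\alpha})_{uv}}{\pi_v},\qquad
B:=\min\big\{(16N)^{2\omega},\ N(120N_\alpha)^{2\omega}\big\}.
\]
The second term in $B$ is useful for graphs that discretize a manifold; see \S\ref{sec:conseq}.

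\begin{theorem}\label{thm:upper}
Let $G$ be a connected weighted graph, $r\in[0,1]$, $k\ge2$, and $\alpha>0$. From every nonconstant input, Algorithm~\ref{alg} stops at a strict local minimizer of $\Lambda$ over $\mathcal A_k$, and
\[
T\ \le\ 1+\frac{6k\delta}{\lambda_2}\,B\ \le\ 1+\frac{6k\delta}{\lambda_2}\,(16N)^{2\sqrt{1+2\alpha/\lambda_2}}.
\]
The bound on $T$ also holds if ties are broken arbitrarily.
\end{theorem}

To prove Theorem~\ref{thm:upper}, we need two lemmas.

\begin{lemma}\label{lem:harnack}
The ground state $\psi$ of any $\phi\colon V\to[0,1]$ satisfies $\pi_v\psi(v)^2\ge1/B$ for all $v\in V$.
\end{lemma}
\begin{proof}
The eigenvalue equation gives $|\Delta\psi|\le\alpha\psi$. Let $M_p:=\pi(\psi^p)^{1/p}$ for $p\neq0$, and let $M_0:=e^{\pi(\log\psi)}$ be the limit as $p\to0$. For $p<1$, $p\ne0$, and $a\ge b>0$, the Cauchy--Schwarz inequality gives
\[
(a^{p/2}-b^{p/2})^2=\frac{p^2}4\Big(\int_b^at^{p/2-1}\,dt\Big)^2\le\frac{p^2}{4(1-p)}\,(a-b)(b^{p-1}-a^{p-1}).
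\]
Summing over the edges, we obtain
\[
\langle\psi^{p/2},\Delta\psi^{p/2}\rangle\le-\frac{p^2}{4(1-p)}\langle\psi^{p-1},\Delta\psi\rangle\le\frac{\alpha p^2}{4(1-p)}\,\pi(\psi^p).
\]
The left side is at least $\lambda_2\big(\pi(\psi^p)-\pi(\psi^{p/2})^2\big)\ge0$. Hence
\[
1-e(p)\le(M_{p/2}/M_p)^p\le1,\qquad\text{where}\quad e(p):=\frac{\kappa p^2}{4(1-p)}.
\]
We have $e(p)\le\frac12$ on the interval with endpoints
\[
p_-:=-\frac2{\omega-1}=-\frac{\omega+1}\kappa,\qquad p_+:=\frac2{\omega+1}=\frac{\omega-1}\kappa.
\]
Since $-\log_2(1-t)\le2t$ for $t\in[0,\frac12]$, on this interval
\[
\big|\log_2(M_p/M_{p/2})\big|\le\frac{\kappa|p|}{2(1-p)}.
\]
Summing over $p=2^{-j}p_\pm$, $j\ge0$, gives
\[
\log_2\frac{M_{p_+}}{M_0}\le\frac{\kappa p_+}{1-p_+}=\omega+1,\qquad
\log_2\frac{M_0}{M_{p_-}}\le\kappa|p_-|=\omega+1.
\]
As $\omega\geq1$, it follows that
\begin{equation}\label{eq:cross}
M_{p_+}\le16^\omega M_{p_-}.
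\end{equation}

Now $\max\psi\le N^{1/p_+}M_{p_+}$, so
\[
1=\pi(\psi^2)\le(\max\psi)^{2-p_+}M_{p_+}^{p_+}\le N^\omega M_{p_+}^2.
\]
Also $\psi(v)\ge\pi_v^{1/|p_-|}M_{p_-}$, so $\pi_v\psi(v)^2\ge N^{-\omega}M_{p_-}^2$. Together with \eqref{eq:cross}, these give $\pi_v\psi(v)^2\ge(16N)^{-2\omega}$.

For the other bound, suppose that $f\ge0$ and $\Delta f\le c\alpha f$. Then $e^{c\alpha t}e^{-t\Delta}f$ is nondecreasing in $t$, and taking $t=1/\alpha$ gives $\max f\le e^cN_\alpha\pi(f)$. This applies to $f=\psi$ with $c=1$. By convexity of $t\mapsto t^{p_-}$, it also applies to $f=\psi^{p_-}$ with $c=|p_-|$. Using $\pi(\psi)\le(\max\psi)^{1-p_+}M_{p_+}^{p_+}$, we find
\[
\max\psi\le(eN_\alpha)^{(\omega+1)/2}M_{p_+},\qquad \min\psi\ge e^{-1}N_\alpha^{-(\omega-1)/2}M_{p_-}.
\]
By \eqref{eq:cross}, $\max\psi/\min\psi\le(16e^2N_\alpha)^\omega\le(120N_\alpha)^\omega$. Since $\max\psi\ge1$ and $\pi_v\ge1/N$, the lemma follows.
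\end{proof}

\begin{lemma}\label{lem:decrease}
Let $\phi\in\mathcal A_k$ be nonconstant, and let $\phi^+$ be the next iterate, with ties broken arbitrarily. Then $\Lambda(\phi^+)\le\Lambda(\phi)<(k-1)\alpha$, and $\phi^+$ is nonconstant. If $\phi$ is a partition and $\phi^+\ne\phi$, then
\[
\Lambda(\phi)-\Lambda(\phi^+)\ge\frac{\alpha^2}{(2\delta+\alpha)B}.
\]
\end{lemma}
\begin{proof}
The test function $1$ gives $\lambda^\alpha(\phi_i)\le\alpha(1-\pi(\phi_i))$, with equality exactly when $\phi_i$ is constant. So $\Lambda\le(k-1)\alpha$, with equality exactly at the constant points of $\mathcal A_k$.

Let $H_i:=\Delta+\alpha(1-\phi_i^+)-\lambda^\alpha(\phi_i^+)$, so that $0\le H_i\le2\delta+\alpha$. The choice of labels ensures that $\sum_i\phi_i^+\psi_i^2\ge\sum_i\phi_i\psi_i^2$ pointwise. Therefore
\begin{equation}\label{eq:residual}
\Lambda(\phi)-\Lambda(\phi^+)\ge\sum_i\langle\psi_i,H_i\psi_i\rangle\ge\frac1{2\delta+\alpha}\sum_i\|H_i\psi_i\|^2.
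\end{equation}
This proves the first two assertions.

Suppose that $\phi$ is a partition and $\phi^+\ne\phi$. Then $\phi_i^+-\phi_i$ is nonzero for at least two indices $i$. It is not identically $1$ or $-1$, since neither partition has $V$ as a part. So it takes two different integer values. The eigenvalue equation gives
\[
H_i\psi_i=\big(c_i-\alpha(\phi_i^+-\phi_i)\big)\psi_i
\]
for a constant $c_i$. The factor in parentheses takes two values at least $\alpha$ apart, whose squares sum to at least $\alpha^2/2$. By Lemma~\ref{lem:harnack}, $\|H_i\psi_i\|^2\ge\alpha^2/(2B)$. Now use \eqref{eq:residual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After the first iteration, every iterate is a nonconstant partition. If $\kappa>\frac12$, then Lemma~\ref{lem:decrease} and $0\le\Lambda\le k\alpha$ give
\[
T-1\le k\Big(\frac{2\delta}\alpha+1\Big)B\le\frac{6k\delta}{\lambda_2}B.
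\]
Suppose that $\kappa\le\frac12$. For $\phi\in\mathcal A_k$, put $u_i=\phi_i-\pi(\phi_i)$ and $g_i=\psi_i-\pi(\psi_i)$. Since $|u_i|\le1$ and $|\pi(\psi_i)|\le1$,
\[
\lambda^\alpha(\phi_i)-\alpha(1-\pi(\phi_i))\ge(\lambda_2-\alpha)\|g_i\|^2-2\alpha\|u_i\|\|g_i\|\ge-\frac{2\alpha^2}{\lambda_2}\|u_i\|^2.
\]
As $\sum_i\|u_i\|^2\le1$, the values of $\Lambda$ lie in an interval of length $2\alpha^2/\lambda_2$. Hence $T-1\le2(2\delta+\alpha)B/\lambda_2\le6\delta B/\lambda_2$.

Let $\phi$ be the final partition. By the rule for ties, the label $i(v)$ of each vertex is the unique maximizer of $\psi_i(v)$. Simple eigenvalues are differentiable, so for $\phi'\in\mathcal A_k$,
\[
\Lambda(\phi')-\Lambda(\phi)=\alpha\sum_v\pi_v\sum_{j\ne i(v)}\phi_j'(v)\big(\psi_{i(v)}(v)^2-\psi_j(v)^2\big)+o(|\phi'-\phi|_1).
\]
Every difference in parentheses is positive, and $\sum_v\sum_{j\ne i(v)}\phi'_j(v)=\frac12|\phi'-\phi|_1$. Thus $\phi$ is a strict local minimizer.
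\end{proof}

\begin{remark}
Ties are not discussed in \cite{OWO}, but some rule for them is needed for local minimality. If ties go to the smallest label, then $(V,\emptyset,\dots,\emptyset)$ is a fixed point, although it maximizes $\Lambda$. When no tie occurs, Algorithm~\ref{alg} is exactly the algorithm of \cite{OWO}.
\end{remark}

\subsection{Unweighted graphs and the torus}\label{sec:conseq}
For a connected unweighted graph we have $N\le n^2$ and $\delta\le n^{1-r}$. The spectral gap of $D-W$ is at least $n^{-2}$, so $\lambda_2\ge n^{-2-r}$. For $k\le n$, Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:unweighted}
T\le1+6kn^3(4n)^{4\sqrt{1+2\kappa}}=n^{O(1+\sqrt\kappa)}.
\end{equation}

On geometric examples, the power of $n$ need not depend on $\kappa$. Consider the periodic $s\times s$ grid used in \cite[\S4.5]{OWO}, with $n=s^2$, $r=0$, and $\alpha=k\lambda_2$. Its eigenvalues are indexed by integer pairs $(i,j)\in(-s/2,s/2]^2$ and are comparable to $(i^2+j^2)/n$. By translation invariance, $N_\alpha=\operatorname{tr}e^{-\Delta/\alpha}=O(k)$. The second term in $B$ then gives
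\[
T\le k^{O(\sqrt k)}\,n^2.
\]

\subsection{The semi-supervised variant}
Theorem~\ref{thm:upper} also holds when some labels are prescribed and never updated, as in \cite[\S3.2]{OWO}. Indeed, the pointwise inequality behind \eqref{eq:residual} is an equality at those vertices. The output is then a strict local minimizer among the points of $\mathcal A_k$ that have the prescribed labels.

\section{Slow examples}\label{sec:lower}
In this section, we show that the exponent in \eqref{eq:unweighted} has the optimal order.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0,d_0>0$ such that the following hold for every $r\in[0,1]$.
\begin{enumerate}
\item[(i)] Let $k\ge2$, $\kappa\ge\kappa_0$, and $n\ge(k\kappa)^6$ be integers. There are a connected regular simple unweighted graph with at most $n$ vertices, a parameter $\alpha\le\kappa\lambda_2$, and an initial partition into $k$ nonempty sets, for which
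\[
T\ge n^{c\sqrt\kappa}.
\]
If $k\ge3$, then $\alpha=\kappa\lambda_2$ exactly.
\item[(ii)] Let $k=2$. For infinitely many $n$, there are a connected $d_0$-regular simple unweighted graph on $n$ vertices, a parameter $\alpha$, and an initial partition, for which $T\ge2^{cn}$.
\end{enumerate}
No tie occurs in any of these runs.
\end{theorem}

Taking $\kappa=k$ in (i) and \eqref{eq:unweighted} gives the estimate $n^{\Theta(\sqrt k)}$ stated in \S\ref{sec:intro}. To prove Theorem~\ref{thm:lower}, we first construct a slow threshold iteration. We then simulate it with ground states on a weighted network, and finally remove the weights.

\subsection{A counter}
Let $U:=\{1,\dots,L\}\times\{0,\dots,14\}$. The \emph{level} of $u=(j,i)$ is $|u|:=j$. A vector indexed by $\{0,\dots,14\}$ is extended to $U$ by repeating it on each level.

\begin{lemma}\label{lem:counter}
There are positive integers $\nu_0,\dots,\nu_{14}$ and constants $c_0,C_0>0$ with the following property. There are arbitrarily small $\rho>0$, each with a constant $\gamma>0$, such that for every $L\ge1$ some real $U\times U$ matrix $P$ satisfies:
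\begin{enumerate}
\item[(a)] $\rho^{|u|}\nu_uP_{uv}$ is symmetric, and vanishes if $|u|$ and $|v|$ differ by more than one;
\item[(b)] $P_{uu}\le C_0$ and $P_{uu}-\sum_{v\ne u}|P_{uv}|\ge c_0$ for all $u$;
\item[(c)] there are $x^0,x^1,\ldots\in\{\pm1\}^U$ with $x^{t+1}_u(P^{-1}x^t)_u\ge\gamma$ for all $t$ and $u$, and with $x^{t+1}\ne x^t$ for $t<3^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_0=3$ and $g_i=2^i$ for $1\le i\le14$, so that $\sum_{l<i}g_l=g_i+1$ for $i\ge1$. Call $8,10,12$ the \emph{waiting positions}. For $\eta\in[0,1]$, let $\theta_i=\eta/g_i$ at the waiting positions and $\theta_i=1$ elsewhere. Define, by downward recursion from $h_{14}=1$,
\[
h_i:=\theta_i+\sum_{i<l\le14}g_lh_l,\qquad\text{and put}\qquad\Gamma_{il}:=h_{\max(i,l)}.
\]
With $h_{15}:=0$, we have $h_i\ge\max(1,2h_{i+1})$ for $i\le14$, and $h_0\ge2^{14}$. In terms of the standard basis of $\mathbb R^{15}$, set
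\[
p:=5h_0e_0-\tfrac12e_{14},\qquad q:=\frac{e_8}{g_8}-\frac{e_{10}}{g_{10}}+\frac{e_{12}}{g_{12}},\qquad\rho:=\frac\eta{15h_0}.
\]
For $X=(X_1,\dots,X_L)\in\mathbb R^U$, with $X_0=X_{L+1}=0$, define
\begin{equation}\label{eq:A}
(AX)_j:=\Gamma X_j+(q\cdot X_{j-1})\,p+\rho\,(p\cdot X_{j+1})\,q.
\end{equation}
The matrix $\rho^{|u|}A_{uv}$ is symmetric.

\smallskip\noindent\emph{Step 1: the iteration $x\mapsto\operatorname{sign}A(gx)$, for $\eta>0$.}
Here $gx$ is the entrywise product. Say that a block $x_j\in\{\pm1\}^{15}$ is in state $[I,f]$, with \emph{direction} $I=\pm1$ and \emph{front} $f\in\{0,\dots,15\}$, if $x_{j,i}=I$ for $i<f$ and $x_{j,i}=-I$ for $i\ge f$. The states $[I,15]$ and $[-I,0]$ describe the same vector. The \emph{output} of the block is
\[
O_j:=q\cdot(gx_j)=x_{j,8}-x_{j,10}+x_{j,12}\in\{\pm1\}.
\]
As the front advances, the output changes sign exactly when the front leaves a waiting position. If $f$ is a waiting position, then $Iq_fO_j=-1/g_f$.

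In state $[I,f]$, the vector $y=I\,\Gamma(gx_j)$ has entries $y_i=h_i\sum_{l\le i}g_lIx_{j,l}+\sum_{l>i}g_lh_lIx_{j,l}$. The definitions of $g$ and $h$ give
\begin{equation}\label{eq:fields}
y_i\ge2h_i\ \ (i<f),\qquad y_i\le-3h_i\ \ (i>f),\qquad y_f=\theta_f\ \ (1\le f\le14),\qquad y_0\ge-4h_0.
\end{equation}

Start with block $1$ in state $[1,1]$ and all other blocks in state $[-1,15]$. We claim that at all times the blocks have states $[I_j,f_j]$ such that
\begin{equation}\label{eq:invariant}
f_1\ge1,\qquad I_{j+1}=O_j,\qquad f_{j+1}\ge1\text{ whenever $f_j$ is a waiting position}.
\end{equation}
Assume \eqref{eq:invariant}, and multiply \eqref{eq:A}, with $X=gx$, by $I_j$. For $j\ge2$, the second term adds $5h_0$ at position $0$ and $-\frac12$ at position $14$. For $j<L$, the third term adds
\[
I_jq_i\big(\eta\,x_{j+1,0}-2^{13}\rho\,x_{j+1,14}\big)
\]
at each waiting position $i$. This has modulus at most $2^{-7}$, so it can affect the sign only if $i=f_j$. In that case $x_{j+1,0}=O_j$, and the total is
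\[
\frac\eta{g_i}-\frac\eta{g_i}+\frac{2^{13}\rho}{g_i}\,O_jx_{j+1,14}=\pm\frac{2^{13}\rho}{g_i},
\]
with the plus sign exactly when $f_{j+1}=15$.

By \eqref{eq:fields}, every entry of $A(gx)$ therefore has modulus at least $\rho$, and one step acts as follows. \emph{Each front $f_j<15$ advances by one, unless it is at a waiting position, $j<L$, and $f_{j+1}<15$. Nothing else changes.} If $f_j$ leaves a waiting position and $j<L$, then $O_j$ changes sign while block $j+1$ is in state $[I_{j+1},15]$. We rename that state $[-I_{j+1},0]$. A front at $0$ always advances, so after the step $f_{j+1}=0$ only if this renaming has just occurred, and then $f_j\in\{9,11,13\}$. This proves the claim.

The last block with $f_j<15$ always advances, so the iteration is stationary only when every front equals $15$. The front of block $1$ makes one sweep, and each sweep in block $j$ starts three sweeps in block $j+1$. Block $L$ therefore makes $3^{L-1}$ sweeps of at least $14$ steps each. In particular, each of the first $3^L$ steps changes $x$.

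\smallskip\noindent\emph{Step 2: the inverse of $A$.}
We have $\Gamma=\sum_l(h_l-h_{l+1})(e_0+\dots+e_l)(e_0+\dots+e_l)^T$. Hence, with $e_{15}:=0$,
\[
Q:=\Gamma^{-1}=\sum_{l=0}^{14}\frac{(e_l-e_{l+1})(e_l-e_{l+1})^T}{h_l-h_{l+1}}.
\]
This matrix is tridiagonal, with nonpositive off-diagonal entries. Put $\hat p=Qp$ and $\hat q=Qq$. Since $\hat p$ is supported on $\{0,1,13,14\}$, we have $q\cdot\hat p=p\cdot\hat q=0$. Letting $\Gamma$ and $Q$ act on each block, write $A=\Gamma(\mathrm{Id}+J)$, where
\[
(JX)_j=(q\cdot X_{j-1})\,\hat p+\rho\,(p\cdot X_{j+1})\,\hat q.
\]
The orthogonality relations show that $J^2$ is block diagonal, with blocks of size $O(\rho)$. For small $\eta$, therefore, $A^{-1}=(\mathrm{Id}-J^2)^{-1}(\mathrm{Id}-J)Q$ is block tridiagonal. As $\eta\to0$, its entries converge, uniformly in $L$, to those of
\begin{equation}\label{eq:limit}
Y\mapsto\big(QY_j-(\hat q\cdot Y_{j-1})\,\hat p\big)_j,
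\end{equation}
with $Q,\hat p,\hat q$ evaluated at $\eta=0$.

Take $\eta=0$ for the moment, and let $|\hat p|,|\hat q|$ denote entrywise absolute values. From $h_l\ge2h_{l+1}$ and $h_{14}=1$, we get $\sum_i|\hat p_i|\le22$. Hence $\Gamma|\hat p|\le22h$ entrywise. At a waiting position $i$,
\[
h\cdot|Qe_i|=\frac{h_{i-1}+h_i}{h_{i-1}-h_i}+\frac{h_i+h_{i+1}}{h_i-h_{i+1}}\le6.
\]
Consequently
\[
|\hat q|\cdot\Gamma|\hat p|\le22\cdot6\,(2^{-8}+2^{-10}+2^{-12})<1.
\]
For small $\tau>0$, the positive vector $z=\Gamma(|\hat p|+\tau\mathbf1)$ thus satisfies
\[
Qz>(|\hat q|\cdot z)\,|\hat p|\qquad\text{entrywise}.
\]
This condition is open and homogeneous, so we may fix a positive \emph{integer} vector $z$ satisfying it. It says that \eqref{eq:limit} becomes strictly diagonally dominant when its columns are multiplied by $z$.

Finally, for small $\eta>0$, set $P_{uv}:=(A^{-1})_{uv}z_v/g_u$ and $\nu_i:=g_iz_i$. Property (a) follows from the symmetry of $\rho^{|u|}A_{uv}$ and the form of $A^{-1}$. Property (b) follows from the uniform convergence, with $c_0,C_0$ independent of $\eta$ and $L$. Since $(P^{-1}x)_u=(A(gx))_u/z_u$, Step~1 gives (c) with $\gamma=\rho/\max_iz_i$.
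\end{proof}

\subsection{A weighted network}
A \emph{network} is a finite set of nodes with masses $m_v>0$ and rates $\mathsf r(v,v')\ge0$ satisfying $m_v\mathsf r(v,v')=m_{v'}\mathsf r(v',v)$. Its Laplacian is $\Delta f(v)=\sum_{v'}\mathsf r(v,v')(f(v)-f(v'))$. Algorithm~\ref{alg} makes sense on a connected network. In this subsection, ground states are normalized by $\sum_vm_v\psi(v)^2=1$.

\begin{prop}\label{prop:network}
There are an absolute constant $c_1>0$ and absolute positive integers $C_1,Z_0$ with the following property. Let $k\ge2$ and $L,\ell,\kappa\ge1$ be integers with $\vartheta:=2/\kappa\le c_1\ell^{-2}$. Put $Z=Z_0$ if $k=2$, and $Z=Z_0k\kappa$ otherwise. Then there is a connected network such that:
\begin{enumerate}
\item[(a)] for $\alpha=2$ and some initial partition into $k$ nonempty sets, no tie occurs and $T\ge3^L$;
\item[(b)] $\lambda_2\ge\vartheta$, with equality if $k\ge3$;
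\item[(c)] the masses are integer multiples of $k^{-1}2^{-\lfloor L/\ell\rfloor}$ and sum to at most $C_1\ell$, while the rates are integer multiples of $1/Z$ and sum to at most $C_1$ at each node.
\end{enumerate}
\end{prop}

The network has a reflection that exchanges the first two clusters. The counter runs in the odd part of their ground states, and a heavy path holds the even part close to a prescribed profile. The masses halve once every $\ell$ levels. This keeps the spectral gap at least of order $\ell^{-2}$, at the cost of a factor of only $2^{L/\ell}$ in size.

\begin{proof}
We use Lemma~\ref{lem:counter}. We first fix $\rho$, and then a small $\eps>0$ with $1/\eps\in\mathbb N$. Both are independent of $k,L,\ell,\kappa$. We will take $c_1\le\eps$, so that $\vartheta\le\eps$. Constants in $O(\cdot)$ may depend on $\rho$, but not on $\eps,k,L,\ell,\kappa$, or the current partition.

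\smallskip\noindent\emph{Step 1: construction.}
The \emph{main sites} are the elements of $U$ and the \emph{path sites} $\beta_0,\dots,\beta_L$, where $\beta_j$ has level $j$. There are also \emph{extra sites} $o_3,\dots,o_k$. Each site $u$ consists of two nodes $u^+,u^-$, each of mass $m_u$. With $\mu_j:=2^{-\lfloor j/\ell\rfloor}$, the masses are
\[
m_u=\nu_u\mu_{|u|}\ \ (u\in U),\qquad m_{\beta_j}=\eps^{-2}\mu_j\ \ (j\ge1),\qquad m_{\beta_0}=\eps^{-3},\qquad m_{o_i}=\eps^{-3}/k.
\]
For distinct sites we will choose numbers $|K'(u,v)|\le K(u,v)$ with $m_uK(u,v)$ and $m_uK'(u,v)$ symmetric. Thus it suffices to specify each pair in one direction; unspecified pairs have $K=K'=0$. Let $R_u=1/\eps$ for $u\in\{\beta_1,\dots,\beta_L\}$, and $R_u=0$ otherwise. The rates are
\[
\mathsf r(u^\tau,v^{\tau'})=\tfrac12\big(K(u,v)+\tau\tau'K'(u,v)\big),\qquad\mathsf r(u^+,u^-)=\tfrac12R_u.
\]
As for two-fold lifts of signed graphs \cite{BL}, the Laplacian splits into even and odd parts. It sends the function $u^\pm\mapsto s_u\pm a_u$ to $\Delta_es\pm\Delta_oa$, where
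\[
(\Delta_es)_u=\sum_vK(u,v)(s_u-s_v),\qquad(\Delta_oa)_u=\Big(R_u+\sum_vK(u,v)\Big)a_u-\sum_vK'(u,v)a_v.
\]

Define a profile on the main sites by
\[
\sigma_u:=(\rho^{|u|}/\mu_{|u|})^{1/2}\ \ (u\in U),\qquad\sigma_{\beta_j}=t_j:=\rho^{1/4}(\rho^j/\mu_j)^{1/2},
\]
and write $\widetilde K(u,v):=K(u,v)\sigma_v/\sigma_u$. For distinct $u,v\in U$, set
\[
K'(u,v):=-\eps^{-1}P_{uv}\,\sigma_u/\sigma_v,\qquad K(u,v):=|K'(u,v)|.
\]
The required symmetry follows from Lemma~\ref{lem:counter}(a). For all other pairs, $K'=0$.

For $u\in U$ of level $j$, choose $K(u,\beta_{j-1})$ and $K(u,\beta_j)$ so that
\begin{equation}\label{eq:balance}
\eps\sum_vK(u,v)=P_{uu}=\eps\sum_v\widetilde K(u,v),
\end{equation}
where the sums run over all main sites. For $\xi=\eps K(u,\beta_{j-1})$ and $\xi'=\eps K(u,\beta_j)$, these equations read
\[
\xi+\xi'=P_{uu}-\sum_{v\in U\setminus\{u\}}|P_{uv}|\frac{\sigma_u}{\sigma_v},\qquad
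\xi\frac{t_{j-1}}{\sigma_u}+\xi'\frac{t_j}{\sigma_u}=P_{uu}-\sum_{v\in U\setminus\{u\}}|P_{uv}|.
\]
For small $\rho$, both right sides lie in $[c_0/2,C_0]$. Indeed, $\sigma_u/\sigma_v\le1$ if $|v|\le j$. If $|v|=j+1$, then $\sigma_u/\sigma_v\le\rho^{-1/2}$ and $|P_{uv}|\le\rho C_0\nu_v/\nu_u$. Moreover, $t_j/\sigma_u=\rho^{1/4}$ and $t_{j-1}/\sigma_u\in[\rho^{-1/4}/\sqrt2,\rho^{-1/4}]$. We may therefore fix $\rho\le1/100$ so small that $\xi$ and $\xi'$ always lie between two positive constants.

On the path, define $K(\beta_j,\beta_{j-1})$ for $1\le j\le L$ by
\begin{equation}\label{eq:flux}
\mu_jK(\beta_j,\beta_{j-1})(t_{j-1}-t_j)=\sum_{i=j}^L\mu_it_i.
\end{equation}
We have $t_j/t_{j-1}\in[\sqrt\rho,\sqrt{2\rho}]$ and $\mu_{i+1}t_{i+1}\le\sqrt\rho\,\mu_it_i$. So these rates also lie between two positive constants, and for $j\ge1$,
\begin{equation}\label{eq:drift}
\widetilde K(\beta_j,\beta_{j-1})\ge1,\qquad\widetilde K(\beta_j,\beta_{j+1})\le\tfrac14.
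\end{equation}
Terms involving $\beta_{L+1}$ are omitted throughout. Finally, set $K(o_i,\beta_0):=\vartheta$.

By the choice of masses, the rates from the path into $U$ are $O(\eps)$, and so is the total rate out of $\beta_0$. From \eqref{eq:balance} and \eqref{eq:flux},
\begin{equation}\label{eq:profile}
\Delta_e\sigma=0\ \text{ on }U,\qquad\Delta_e\sigma=-(1+O(\eps))\,\sigma\ \text{ on }\{\beta_1,\dots,\beta_L\}.
\end{equation}

The mass ratios of adjacent main sites lie in a finite set of rationals depending only on $\eps$. For a suitable even $Z_0=Z_0(\eps)$, we can therefore round each nonzero $K(u,v)$ between main sites up to a multiple of $2/Z_0$, with error at most $\eps^2$, keeping $m_uK(u,v)$ symmetric. On $U$ we keep $K'=\pm K$ with the same signs. This is the final network. The symbol $\widetilde K$ will still refer to the unrounded values. Each main site has boundedly many main neighbors, so the rounding errors are absorbed by the $O(\eps)$ terms below. Once $\eps$ is fixed, (c) is immediate.

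\smallskip\noindent\emph{Step 2: the even part of the ground state.}
Given $x\in\{\pm1\}^U$, extend it by $x=1$ on the path, and define a partition by
\[
V_1=\{u^{x_u}\colon u\text{ main}\},\qquad V_2=\{u^{-x_u}\colon u\text{ main}\},\qquad V_i=\{o_i^+,o_i^-\}\quad(i\ge3).
\]
Testing with the indicators of $\beta_0^+$, $\beta_0^-$, and $V_3,\dots,V_k$ shows that all $k$ eigenvalues are $O(\eps)$. Let $\lambda=\lambda^\alpha(\chi_{V_1})$ and write $\psi_1(u^\pm)=s_u\pm a_u$, so that $|a|<s$. By reflection, $\psi_2(u^\pm)=s_u\mp a_u$. At a main site, the potential for $\psi_1$ at $u^\pm$ is $1\mp x_u$. Hence, on the main sites,
\begin{equation}\label{eq:evenodd}
(\Delta_e+1-\lambda)s=xa,\qquad(\Delta_o+1-\lambda)a=xs.
\end{equation}
The operator $\Delta_o$ is diagonal on the path. So $a>0$ there, and $a\le\eps s$ at $\beta_1,\dots,\beta_L$.

Put $f=s/\sigma$ and $F_j=f_{\beta_j}$. Let $f^*_u$ be the maximum of $f$ over the main sites within one level of $u$. We use the identity
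\[
\frac1{\sigma_u}\sum_vK(u,v)(s_u-s_v)=\sum_v\widetilde K(u,v)(f_u-f_v)+\frac{f_u}{\sigma_u}\sum_vK(u,v)(\sigma_u-\sigma_v)
\]
for the unrounded rates. With \eqref{eq:balance} and \eqref{eq:profile}, it turns the first equation of \eqref{eq:evenodd} into
\begin{align}
\widetilde K(\beta_j,\beta_{j-1})(F_j-F_{j-1})-\widetilde K(\beta_j,\beta_{j+1})(F_{j+1}-F_j)&=O(\eps)f^*_{\beta_j}&&(1\le j\le L),\label{eq:path}\\
P_{uu}f_u-\sum_v\eps\widetilde K(u,v)f_v&=O(\eps)f^*_u&&(u\in U).\label{eq:onU}
\end{align}

These errors may accumulate over many levels, so we compare values only near a given level. Fix $\zeta\in(\frac12,1)$ with $(\zeta^{-1}-1)C_0\le c_0/2$. For $j_0\in\{0,\dots,L\}$ and a function $z$ on a set of main sites, let
\[
\|z\|_*:=\max_u\zeta^{\,||u|-j_0|}\,|z_u|.
\]
Then $\|f^*\|_*\le2\|f\|_*$. Let $\widehat P$ have diagonal entries $P_{uu}$ and off-diagonal entries $-|P_{uv}|$. Evaluating at an index that attains the norm, and using Lemma~\ref{lem:counter}(b), we get
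\begin{equation}\label{eq:coercive}
\|Pz\|_*\ge\tfrac{c_0}2\|z\|_*,\qquad\|\widehat Pz\|_*\ge\tfrac{c_0}2\|z\|_*\qquad(z\in\mathbb R^U).
\end{equation}

Let $S:=\max_{j\ge1}\zeta^{|j-j_0|}|F_j-F_{j-1}|$. By \eqref{eq:drift} and \eqref{eq:path}, $S\le S/2+O(\eps)\|f\|_*$. Summing increments from $j_0$ to $j$ gives
\[
\zeta^{|j-j_0|}|F_j-F_{j_0}|\le\frac S{1-\zeta}=O(\eps)\|f\|_*.
\]
By \eqref{eq:balance}, we may replace $f$ by $f-F_{j_0}$ on the left of \eqref{eq:onU}. Since $\eps\widetilde K(u,v)=|P_{uv}|$ for distinct $u,v\in U$, moving the two path terms to the right gives $\|\widehat P((f-F_{j_0})|_U)\|_*=O(\eps)\|f\|_*$. By \eqref{eq:coercive}, $\|f-F_{j_0}\|_*=O(\eps)\|f\|_*$ on all main sites. As $\|f\|_*\le F_{j_0}+\|f-F_{j_0}\|_*$, for small $\eps$ we conclude that
\begin{equation}\label{eq:flat}
\|f-F_{j_0}\|_*=O(\eps)F_{j_0}.
\end{equation}

\smallskip\noindent\emph{Step 3: the odd part.}
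On $U$, put $y=a/(\eps\sigma)$. By \eqref{eq:balance} and the definition of $K'$, the second equation of \eqref{eq:evenodd} gives $\|Py-xf\|_*=O(\eps)\|y\|_*$. From \eqref{eq:coercive} and \eqref{eq:flat}, we obtain first $\|y\|_*=O(F_{j_0})$, and then $\|y-F_{j_0}P^{-1}x\|_*=O(\eps)F_{j_0}$. Taking $j_0=|u|$, we have
\begin{equation}\label{eq:simulate}
a_u=\eps\sigma_uF_{|u|}\big((P^{-1}x)_u+O(\eps)\big),\qquad|a_u|=O(\eps)s_u\qquad(u\in U).
\end{equation}
Take $\eps$ so small that the first $O(\eps)$ term has modulus less than $\gamma$. If $x=x^t$, then $\operatorname{sign}a_u=x_u^{t+1}$ for all $u\in U$.

\smallskip\noindent\emph{Step 4: the other labels.}
Each eigenvalue is $O(\eps)$ and each potential equals $2$ off its cluster. Hence
\begin{equation}\label{eq:outside}
\sum_{v\notin V_i}m_v\psi_i(v)^2=O(\eps)\qquad(1\le i\le k).
\end{equation}
Let $i\ge3$. The ground state $\psi_i$ is even, so we view it as a function on sites. By \eqref{eq:outside}, $m_{o_i}\psi_i(o_i)^2=\frac12-O(\eps)$, and label $i$ wins strictly at $o_i^\pm$.

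We claim that $\psi_i<s$ on the main sites. By \eqref{eq:flat} with $j_0=0$, we have $f_u\le2F_0\zeta^{-|u|}$. Since $\rho\zeta^{-2}\le1/25$,
\[
\sum_{|u|\ge1}m_us_u^2=O(\eps^{-2})F_0^2=O(\eps)\,m_{\beta_0}s_{\beta_0}^2.
\]
A site $u$ contributes at most $4m_us_u^2$ to the squared norm of $\psi_1$, and the extra sites contribute $O(\eps)$ in total. Thus $m_{\beta_0}s_{\beta_0}^2\ge\frac15$, and \eqref{eq:outside} gives $\psi_i<s$ at $\beta_0$.

At every main site of positive level, the eigenvalue equations and $|a|=O(\eps)s$ give
\[
\frac{\Delta_e\psi_i}{\psi_i}=-2+O(\eps)<-1+O(\eps)=\frac{\Delta_es}s.
\]
All neighbors of such a site are main sites. If $\psi_i/s$ attained its maximum over the main sites there, we would have $\Delta_e\psi_i/\psi_i\ge\Delta_es/s$. So the maximum is attained at $\beta_0$, which proves the claim.

At both nodes of a main site, $\max(\psi_1,\psi_2)=s+|a|$. The winning label is therefore $1$ or $2$, as determined by the sign of $a$. By Steps~2 and~3, the algorithm sends the partition for $x^t$ to the partition for $x^{t+1}$, with no ties. This proves (a). From now on $\eps$ is fixed.

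\smallskip\noindent\emph{Step 5: the spectral gap.}
Consider an arbitrary function $u^\pm\mapsto s_u\pm a_u$. Its squared distance from the constants is at most
\begin{equation}\label{eq:variance}
2\sum_um_u\big((s_u-s_{\beta_0})^2+a_u^2\big).
\end{equation}
A pair of sites with $K'(u,v)=0$ contributes
\[
2m_uK(u,v)\big((s_u-s_v)^2+a_u^2+a_v^2\big)
\]
to the Dirichlet form. In particular, the pair $(o_i,\beta_0)$ contributes at least $\vartheta$ times the term of $o_i$ in \eqref{eq:variance}.

For $i\le j$ we have $(\mu_j/\mu_i)^{1/2}\le\sqrt2\cdot2^{-(j-i)/(2\ell)}$. Writing $s_{\beta_j}-s_{\beta_0}$ as a sum of increments and applying Young's convolution inequality gives
\[
\sum_{j\ge1}\mu_j(s_{\beta_j}-s_{\beta_0})^2\le C\ell^2\sum_{j\ge1}\mu_j(s_{\beta_j}-s_{\beta_{j-1}})^2
\]
with $C$ absolute. At level $j$, the masses are comparable to $\mu_j$. So are $m_{\beta_j}K(\beta_j,\beta_{j-1})$, and $m_uK(u,\beta_j)$ for $u\in U$. These pairs therefore contribute at least $c_1\ell^{-2}$ times the terms of all main sites in \eqref{eq:variance}, for an absolute $c_1\in(0,\eps]$. Since $\vartheta\le c_1\ell^{-2}$, we get $\lambda_2\ge\vartheta$. If $k\ge3$, an odd function supported on $o_3$ is an eigenvector with eigenvalue $\vartheta$. This proves (b).
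\end{proof}

\subsection{Removing the weights}
We now realize the network as the quotient of a regular graph by an equitable partition; see \cite[Ch.~9]{GR}. We use the existence of an absolute $c_2\in(0,3]$ such that, on every even number of vertices greater than $2$, there is a simple cubic graph for which $D-W$ has spectral gap at least $c_2$. This follows from the isoperimetric bound for random cubic graphs \cite{Bol} and Cheeger's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a network from Proposition~\ref{prop:network} with $\vartheta\le c_2$, and put $d:=(C_1+3)Z$. Replace each node $v$ by a class of
\[
n_v:=4dk\,2^{\lfloor L/\ell\rfloor}m_v
\]
vertices. This number is a positive multiple of $4d$.

Join the classes of $v$ and $v'$ by a simple biregular bipartite graph with degrees $Z\mathsf r(v,v')$ and $Z\mathsf r(v',v)$. Such a graph exists because these degrees are integers at most $d$, and $n_v\mathsf r(v,v')=n_{v'}\mathsf r(v',v)$. Inside the class of $v$, take a cubic graph as above on $n_v/Z$ vertices, and replace its vertices by independent sets of size $Z$ and its edges by complete bipartite graphs. The result has degree $3Z$ and spectral gap at least $c_2Z$.

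All vertices of a class now have the same degree, which is at most $d$. Add perfect matchings inside the class until this degree equals $d$. At each stage, the complement within the class has even order and minimum degree at least $n_v/2$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. We obtain a connected $d$-regular simple graph with
\begin{equation}\label{eq:size}
|V|\le C_2\,kZ\ell\,2^{L/\ell},
\end{equation}
where $C_2$ is absolute.

On functions that are constant on classes, $D-W$ acts as $Z$ times the network Laplacian. On their orthogonal complement, it is at least $c_2Z\ge\vartheta Z$. Since $\Delta=d^{-r}(D-W)$, we have $\lambda_2\ge\vartheta Zd^{-r}$, with equality if $k\ge3$. Set $\alpha:=2Zd^{-r}$. Then $\alpha\le\kappa\lambda_2$, with equality if $k\ge3$.

The ground states of the network lift to positive eigenvectors on the graph. These are the ground states of the lifted partition, up to a common factor. The algorithm on the graph therefore follows the run on the network, with no ties and with $T\ge3^L$.

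For (i), take $\ell=\lfloor\sqrt{c_1\kappa/2}\rfloor$ and $L=\ell\lfloor\frac12\log_2n\rfloor$. If $\kappa_0$ is large enough, then $\ell\ge1$, $\vartheta\le c_2$, and $C_2kZ\ell\le(k\kappa)^3\le\sqrt n$. By \eqref{eq:size}, $|V|\le n$, while $3^L\ge n^{c\sqrt\kappa}$ for an absolute $c>0$.

For (ii), take $k=2$, $\ell=L$, and $\kappa$ sufficiently large. Then $Z$ and $d$ are absolute constants, and $L\le|V|\le4C_2Z_0L$. Hence $3^L\ge2^{c|V|}$, after decreasing $c$ if necessary.
\end{proof}

\section{Discussion and further directions}\label{sec:disc}
We have replaced the finite termination statement of \cite{OWO} by an explicit bound whose exponent is optimal up to a constant factor. This gives one precise sense in which $\alpha$ should be chosen on the scale of $\lambda_2$: for fixed $k$, a restriction $\alpha\le\kappa(n)\lambda_2$ guarantees polynomially many iterations on all connected unweighted graphs with at most $n$ vertices if and only if $\kappa(n)$ is bounded.

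Several questions remain. The constants in our two exponents are far apart, and we have not tried to match them. The slow examples use very large absolute constants and a specially chosen initial partition, so they do not conflict with the short runs from random initial labels reported in \cite{OWO}. It would be interesting to know whether random initialization gives a polynomial bound for every $\alpha$. Finally, we have counted iterations in exact arithmetic for one algorithm. We do not know whether some other method finds a local minimizer of $\Lambda$ in polynomial time for all $\alpha$.

{\small
\begin{thebibliography}{BFMMO}

\bibitem[AS]{AS} S. Aida and D. Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. 1 (1994), 75--86.

\bibitem[BL]{BL} Y. Bilu and N. Linial, \emph{Lifts, discrepancy and nearly optimal spectral gap}, Combinatorica 26 (2006), 495--519.

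\bibitem[Bol]{Bol} B. Bollob\'as, \emph{The isoperimetric number of random regular graphs}, European J. Combin. 9 (1988), 241--244.

\bibitem[BBO]{BBO} B. Bourdin, D. Bucur, and \'E. Oudet, \emph{Optimal partitions for eigenvalues}, SIAM J. Sci. Comput. 31 (2010), 4100--4114.

\bibitem[BFMMO]{BFMMO} Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, and B. Osting, \emph{An escape time formulation for subgraph detection and partitioning of directed graphs}, arXiv:2212.12839.

\bibitem[CMP]{CMP} A. Chambolle, I. Mazari-Fouquer, and Y. Privat, \emph{Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems}, arXiv:2306.14577.

\bibitem[DM]{DM} P. Diaconis and L. Miclo, \emph{Estimates on the amplitude of the first Dirichlet eigenvector in discrete frameworks}, Sci. China Math. 59 (2016).

\bibitem[GR]{GR} C. Godsil and G. Royle, \emph{Algebraic Graph Theory}, Springer, 2001.

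\bibitem[GM]{GM} E. Goles and S. Mart\'inez, \emph{Exponential transient classes of symmetric neural networks for synchronous and sequential updating}, Complex Systems 3 (1989), 589--597.

\bibitem[HL]{HL} A. Haken and M. Luby, \emph{Steepest descent can take exponential time for symmetric connection networks}, Complex Systems 2 (1988), 191--196.

\bibitem[HKMP]{HKMP} M. Hofmann, J. B. Kennedy, D. Mugnolo, and M. Pl\"umer, \emph{Spectral minimal partitions of combinatorial graphs}, arXiv:2608.19962.

\bibitem[KMO]{KMO} C.-Y. Kao, S. A. Mohammadi, and B. Osting, \emph{Linear convergence of a rearrangement method for the one-dimensional Poisson equation}, J. Sci. Comput. 86 (2021).

\bibitem[Mos]{Moser} J. Moser, \emph{On Harnack's theorem for elliptic differential equations}, Comm. Pure Appl. Math. 14 (1961), 577--591.

\bibitem[OR]{OR} B. Osting and T. H. Reeb, \emph{Consistency of Dirichlet partitions}, arXiv:1708.05472.

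\bibitem[OWO]{OWO} B. Osting, C. D. White, and \'E. Oudet, \emph{Minimal Dirichlet energy partitions for graphs}, SIAM J. Sci. Comput. 36 (2014), A1635--A1651. Numbering refers to the 2013 preprint, arXiv:1308.4915.

\bibitem[WO]{WO} D. Wang and B. Osting, \emph{A diffusion generated method for computing Dirichlet partitions}, arXiv:1802.02682.

\end{thebibliography}}

\end{document}
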